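\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\stab}{stab}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof that Optimizing over\\ Neural Network Uncertainty Sets is Strongly NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network defines an uncertainty set for robust optimization, namely the set of all scenarios that it maps into a given ball. Goerigk and Kurtz introduced these sets and proved that maximizing a linear function over them is strongly NP-hard. Their proof combines a representation lemma for binary equation systems with a reduction from 3-partition. In this note we give a direct proof of a few lines: with one neuron for each vertex and each edge of a graph, the uncertainty set consists exactly of the incidence vectors of the stable sets. No auxiliary variables or lemmas are needed. A variant based on one identity gives the same conclusion for a single ReLU layer without bias and a Euclidean ball of positive radius.
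\end{abstract}

\noindent\textbf{Keywords:} Robust optimization; neural networks; computational complexity; stable sets

\section{Introduction}

Decisions often have to be made before all of their parameters are known. Robust optimization protects a decision against every scenario in an uncertainty set \cite{BEN09}. The effort this requires depends on how hard it is to find the worst scenario for a given decision, a task known as the adversarial problem. It is tractable for polyhedra and ellipsoids, including the polyhedra learned from data by support vector clustering \cite{SHY17}.

Goerigk and Kurtz \cite{GK23} proposed to learn the uncertainty set with the deep one-class classifier of \cite{R+18}. They described the resulting set as a finite union of convex sets and as the projection of a mixed-integer system. Their main complexity theorem \cite[Theorem~5]{GK23}, which is the subject of this note, states that the adversarial problem for these sets is strongly NP-hard. The proof has three steps. A lemma represents the binary solutions of a linear equation system by a network, using an activation function with four pieces and two shifted copies of each equation. Next, 3-partition is written as such a system. Finally, an extra variable is added to make the system feasible and to supply an objective function.

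Closely related reductions appear in network verification, where one asks whether some input from a polyhedron is mapped into another polyhedron \cite{K+17}. S\"alzer and Lange \cite{SL21} reduce from 3-SAT, using gadgets for variables and for clauses. The simplest treatment we know is due to Nguyen \cite{N26}, and it includes a reduction from vertex cover. It uses an input box, a lemma on a gadget that forces points of the box to be binary, and an output layer that checks the edges and the size of the cover. To transfer it to our setting, the box and the output inequalities must also be expressed by one norm constraint. A second line of work concerns fitting a single ReLU, which amounts to deciding whether the uncertainty set of one ReLU layer is nonempty. This was shown to be NP-hard by Manurangsi and Reichman \cite{MR18}, who reduce from set cover using two auxiliary variables and error estimates, and by Dey, Wang and Xie \cite{DWX18}, who reduce from subset sum.

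We keep one idea from \cite{GK23}: with radius zero, a neuron can test whether its input lies in $\{0,1\}$. We write this test as $|2t-1|=1$, which is a rescaled form of the Boolean gadget in \cite[Lemma~2]{SL21}. The simplification is that nothing besides this test is needed. Applied to $c_i$, it makes a variable binary. Applied to $c_i+c_j$, it is the classical edge constraint of the stable set problem.

\medskip
\noindent\textit{This note contains the following:}
\begin{itemize}
\item A direct proof of the hardness theorem, valid for every norm (Theorem~\ref{thm:main}). Its only external input is the NP-hardness of the stable set problem.
\item A short proof for one ReLU layer without bias and with positive radius (Theorem~\ref{thm:relu}), a case that the reduction in \cite{GK23} does not cover.
\item For completeness, a joint proof of the two descriptions of the uncertainty set given in \cite{GK23} (Theorem~\ref{thm:structure}). The hardness proofs do not use it.
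\end{itemize}

\section{Preliminaries}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $\1$ for an all-ones vector, and $t_+=\max\{t,0\}$ for the ReLU function. Scalar functions act on vectors componentwise.

A set of vertices of a simple graph $G=([n],E)$ is \emph{stable} if no edge has both ends in it. We denote the largest size of a stable set by $\stab(G)$. Computing $\stab(G)$ is NP-hard \cite{K72,GJ79}. A problem is \emph{strongly NP-hard} if it remains NP-hard when all numerators and denominators in the input are bounded by a polynomial in the input length.

\subsection{Robust Optimization}

For an uncertainty set $U\subseteq\R^N$, a decision $x\in\R^N$ satisfies the robust constraint with right-hand side $b$ if $c^\top x\le b$ for every $c\in U$. To check this, one solves the \emph{adversarial problem} $\max_{c\in U}c^\top x$. Its input consists of $x$ and a description of $U$.

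\subsection{Neural Networks}

We use the model of \cite{GK23}. A network with $L$ layers has weight matrices $W^l\in\R^{d_l\times d_{l-1}}$, where $d_0=N$, and activation functions $\sigma^l:\R\to\R$. Its output is $f(c)=c^{L+1}$, where
\[
c^1=c,\qquad c^{l+1}=\sigma^l(W^lc^l)\quad\text{for } l\in[L].
\]
Each row of $W^l$ is a \emph{neuron}, and the corresponding entry of $W^lc^l$ is its \emph{input}. Every $\sigma^l$ is continuous and piecewise affine. That is, $\R$ is partitioned into intervals $J_i^l=\{t\in\R:\underline\beta^{i,l}\le t<\overline\beta^{i,l}\}$ for $i\in[k_l]$, and $\sigma^l(t)=\alpha_i^lt+\gamma_i^l$ on $J_i^l$. In a network \emph{with bias}, $W^lc^l$ is replaced by $W^lc^l+b^l$.

\section{Uncertainty Sets Given by Neural Networks}

\subsection{Definition and Structure}

Given a network with weights $W=(W^1,\dots,W^L)$, a norm, a center $\bar c\in\R^{d_L}$ and a radius $R\ge0$, let
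\[
U_f(W,\bar c,R)=\{c\in\R^N:\|f(c)-\bar c\|\le R\}.
\]
In \cite{GK23} this set is defined for $R>0$, while the hardness proof takes $R=0$. Section~\ref{sec:complexity} covers both conventions, and it needs nothing from this subsection except the definition.

An \emph{activation pattern} $u$ selects one interval for each neuron. It consists of vectors $u^{i,l}\in\{0,1\}^{d_l}$ with $\sum_{i\in[k_l]}u^{i,l}=\1$ for each $l\in[L]$, where $u^{i,l}_j=1$ means that neuron $j$ of layer $l$ selects $J_i^l$. Let $\mathcal A$ be the set of all patterns. Let $B^l(u)\subseteq\R^{d_l}$ be the product of the intervals selected in layer $l$, and put
\[
D^l(u)=\diag\Big(\sum_{i\in[k_l]}\alpha_i^lu^{i,l}\Big),\qquad g^l(u)=\sum_{i\in[k_l]}\gamma_i^lu^{i,l}.
\]
Let $W^{L+1}$ be the identity matrix. For fixed $u$, define $\tilde W^1=W^1$, $\tilde\gamma^1=0$ and
\begin{equation}\label{eq:rec}
\tilde W^{l+1}=W^{l+1}D^l(u)\tilde W^l,\qquad
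\tilde\gamma^{l+1}=W^{l+1}\big(D^l(u)\tilde\gamma^l+g^l(u)\big)\qquad\text{for } l\in[L].
\end{equation}
The next statement combines Theorems~1 and~3 of \cite{GK23}. The argument is the standard one for piecewise affine networks (see \cite{M+14,FJ18}), arranged so that one description follows from the other by substitution.

\begin{theorem}\label{thm:structure}
The set $U_f(W,\bar c,R)$ is the disjoint union, over $u\in\mathcal A$, of the convex sets
\[
P(u)=\big\{c\in\R^N:\ \tilde W^lc+\tilde\gamma^l\in B^l(u)\ \ \forall l\in[L],\ \ \|\tilde W^{L+1}c+\tilde\gamma^{L+1}-\bar c\|\le R\big\}.
\]
Its adversarial problem is equivalent to maximizing $x^\top c^1$ over $u\in\mathcal A$ and $c^1,\dots,c^{L+1}$ subject to
\begin{align}
&W^lc^l\in B^l(u) &&\forall l\in[L],\label{eq:box}\\
&c^{l+1}=D^l(u)W^lc^l+g^l(u) &&\forall l\in[L],\label{eq:step}\\
&\|c^{L+1}-\bar c\|\le R.\label{eq:ball}
\end{align}
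\end{theorem}

\begin{proof}
Given $c^l$, exactly one selection of intervals in layer $l$ satisfies \eqref{eq:box}, and for this selection \eqref{eq:step} reads $c^{l+1}=\sigma^l(W^lc^l)$. So each $c^1$ extends to exactly one solution of \eqref{eq:box} and \eqref{eq:step}, and this solution has $c^{L+1}=f(c^1)$. It satisfies \eqref{eq:ball} if and only if $c^1\in U_f(W,\bar c,R)$, which proves the second claim.

Now fix $u$. The equations \eqref{eq:step} determine $c^2,\dots,c^{L+1}$ from $c^1$, and by \eqref{eq:rec} they give $W^lc^l=\tilde W^lc^1+\tilde\gamma^l$ for all $l\in[L+1]$. After this substitution, \eqref{eq:box} and \eqref{eq:ball} say that $c^1\in P(u)$. This proves the first claim.
\end{proof}

For a network with bias, the same proof applies with $W^lc^l+b^l$ in place of $W^lc^l$ and with $b^l$ added in the definition of $\tilde\gamma^l$ for $l\in[L]$.

\subsection{Complexity of the Adversarial Problem}\label{sec:complexity}

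We now prove the main theorem.

\begin{theorem}[Goerigk and Kurtz]\label{thm:main}
Computing
\[
\max_{c\in U_f(W,\bar c,R)}c^\top x
\]
is strongly NP-hard, for every choice of the norm.
\end{theorem}

\begin{proof}
Given a graph $G=([n],E)$, take a single layer that has a neuron with input $c_i$ for each vertex $i$ and a neuron with input $c_i+c_j$ for each edge $ij$. Let $\sigma^1(t)=|2t-1|$, $\bar c=\1$ and $R=0$. Since $|2t-1|=1$ if and only if $t\in\{0,1\}$, we have
\[
U_f(W,\bar c,R)=\big\{c\in\R^n:\ c_i\in\{0,1\}\ \ \forall i\in[n],\quad c_i+c_j\in\{0,1\}\ \ \forall ij\in E\big\}.
\]
These are the incidence vectors of the stable sets of $G$, so for $x=\1$ the maximum is $\stab(G)$. The instance is built in polynomial time, and its numbers come from a fixed finite set.
\end{proof}

The proof retains the restrictions obtained in \cite{GK23}: there is one layer, the activation function is fixed, and the uncertainty set is a nonempty set of binary vectors. In addition, all weights are $0$ or $1$, each neuron reads at most two coordinates, there is no bias vector, and the activation function has only two pieces.

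Each of the three steps of the earlier proof has become unnecessary. The shifted copies of an equation served to exclude one of the two values that a neuron accepts, but an edge constraint should accept both. No number problem has to be encoded, because the weight matrix just lists the vertices and edges of $G$. The extra variable is not needed either, because the empty set is stable and the size of a stable set is already a linear objective.

The networks trained in \cite{GK23} use ReLU activations and a Euclidean ball of positive radius. The same reduction works in that setting if each vertex receives two opposite neurons. This pair is not our idea. To our knowledge it goes back to the reduction in \cite{DWX18}, and a related pair appears in \cite[Theorem~6]{MR18}. As noted in the introduction, those papers already imply NP-hardness for one ReLU layer through the question of emptiness. The proof below needs no estimates, and its uncertainty set is always nonempty and finite.

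\begin{theorem}\label{thm:relu}
The adversarial problem is strongly NP-hard for one ReLU layer without bias, with weights in $\{-1,0,1\}$, the Euclidean norm and a positive integer radius.
\end{theorem}

\begin{proof}
Let $G=([n],E)$ be a graph. Adding an isolated vertex raises $\stab(G)$ by one, so we may assume that $n=R^2$ for a positive integer $R$. For each vertex $i$, take two neurons with inputs $c_i$ and $-c_i$, both with center coordinate $1$. For each edge $ij$, take a neuron with input $c_i+c_j$ and center coordinate $0$. The two neurons of vertex $i$ output $0$ and $|c_i|$ in some order, and hence
\[
\|f(c)-\bar c\|_2^2=n+\sum_{i\in[n]}\big(|c_i|-1\big)^2+\sum_{ij\in E}\big((c_i+c_j)_+\big)^2 .
\]
This is at most $R^2=n$ if and only if both sums vanish, that is, if and only if $c\in\{-1,1\}^n$ and $\{i:c_i=1\}$ is stable. For $x=\1$ the maximum is therefore $2\stab(G)-n$. The instance is built in polynomial time, and its numbers are integers of absolute value at most $n$.
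\end{proof}

The positive radius is essential in Theorem~\ref{thm:relu}. For one ReLU layer and $R=0$, each condition $(w^\top c)_+=\bar c_j$ is a linear equation, is a linear inequality, or is unsatisfiable. The adversarial problem is then a linear program; compare \cite{L+19}.

Although neither proof uses the representation lemma \cite[Lemma~4]{GK23}, its three cases can all be recovered with one ReLU layer, using a bias and the Euclidean norm:
\begin{itemize}
\item For an ellipsoid $\{c:\|V(c-a)\|_2\le1\}$, take the inputs $\pm V(c-a)$ with center $0$ and $R=1$. The squared distance of the output from the center is $\|V(c-a)\|_2^2$.
\item For a polyhedron $\{c:Ac\le b\}$, take the inputs $Ac-b$ with center $0$ and $R=0$, as in \cite{GK23}. The output is zero exactly when $Ac\le b$.
\item For $\{c\in\{0,1\}^N:Ac=b\}$, take the inputs $\pm(2c-\1)$ with center $\1$, the inputs $\pm(Ac-b)$ with center $0$, and $R=\sqrt N$. The squared distance is $N+\sum_{i\in[N]}(|2c_i-1|-1)^2+\|Ac-b\|_2^2$.
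\end{itemize}

\section{Conclusions}

The stable sets of any graph form the uncertainty set of a one-layer network whose neurons are the vertices and edges of that graph. Strong NP-hardness of the adversarial problem follows at once. With a second neuron for each vertex, the argument also applies to a single ReLU layer without bias and with a positive radius.

These are worst-case statements about networks built for the purpose. They do not explain how hard the adversarial problem is for networks obtained by training, and it would be useful to identify properties of trained networks that make it tractable.

\end{document}
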